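# Fractional Traps of the Stiefel Gradient Flow, Rigid Weighing Matrices, and a Linear Penalty Threshold for Assignment

Claude

*Autonomous unpublished manuscript*

Xu (2007) proposed optimizing over permutations by a gradient flow on orthogonal matrices, with the squared entries as assignment variables, and argued that a strictly concave cost enforces the 0–1 constraints. This letter shows that the guarantee fails in every dimension $n\ge7$ and determines, up to a constant factor, how much concavity restores it. For linear costs in $[0,1]$ with a concave quadratic penalty of weight $\lambda$, every local minimum is a permutation when $\lambda\ge n$, whereas an explicit instance has a fractional strict local minimum for all $0\le\lambda\le n/278$. Consequently, for $n\ge35$, any weight that guarantees feasibility makes all $n!$ permutations local minima of every instance. The examples are orthogonal matrices with more than three eighths of their entries nonzero, which we prove to be locally determined by their zeros, with a constant independent of the dimension. For $n$ divisible by 7, we also give a strictly concave cost whose flow from a random start ends infeasible except with exponentially small probability.

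## 1 Introduction

Assignment and many other combinatorial problems have the form

$$
\min_V E(V),\qquad \sum_{i=1}^n v_{ij}=1,\quad \sum_{j=1}^n v_{ij}=1,\quad v_{ij}\in\{0,1\}. \tag{1.1}
$$

Guided by a kurtosis criterion for independent component analysis (ICA), Xu (2007, section 3.3) substituted $v_{ij}=r_{ij}^2$ and applied a gradient flow on the Stiefel manifold to

$$
\min_{RR^T=I}J(R),\qquad J(R)=E(R\circ R), \tag{1.2}
$$

where $\circ$ is the entrywise product. The sum constraints then hold at all times. The 0–1 constraints hold exactly when $R$ is a signed permutation matrix.

A strictly concave function on the polytope of doubly stochastic matrices has local minima only at permutation matrices. Xu inferred that the flow also delivers a permutation whenever the Hessian of $E$ is negative definite. However, the matrices $R\circ R$ fill only a curved part of the polytope, which may have local minima of its own.

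Two special costs are known to behave well. Brockett (1991) treated linear costs with coefficients $a_ib_j$, where the $a_i$ are distinct and the $b_j$ are distinct. For $E(V)=-\sum v_{ij}^2$, Zhai, Yang, Liao, Wright, and Ma (2020) conjectured that all local minima are signed permutations. This was proved by Boumal (2024) and independently by Jin (2026). Related formulations have been used for general assignment (Brockett & Wong, 1991) and quadratic assignment (Wen & Yin, 2013).

These results suggest adding the well-behaved quadratic cost to a given one:

$$
E_{C,\lambda}(V)=\sum_{i,j}c_{ij}v_{ij}-\lambda\sum_{i,j}v_{ij}^2,\qquad C\in[0,1]^{n\times n},\quad\lambda\ge0. \tag{1.3}
$$

The penalty is constant on permutations, and Xu's hypothesis holds for every $\lambda>0$. Call $\lambda$ *safe* in dimension $n$ if, for every such $C$, all local minima of equation 1.2 are signed permutations. On the polytope, every positive weight would do. On the orthogonal group, we prove for $n\ge7$ that

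$$
\text{no }\lambda\le n/278\text{ is safe},\qquad\text{every }\lambda\ge n\text{ is safe}. \tag{1.4}
$$

The lower bound is the main result, and we know of no earlier lower bound on the safe weights. The upper bound is a short extension of Jin's calculation. It also shows that a counterexample for a weight of order $n$ must have all its fractional entries of order at most $1/n$, so copies of a small example cannot work.

In section 2, we prove a dimension-free rigidity inequality for a family of dense orthogonal matrices. In section 3, we deduce equation 1.4 and then treat other penalties, rounding, and random initialization. The ICA theorems of Xu (2007) are neither used nor examined here.

## 2 Rigid Weighing Matrices

**2.1 An Introduction to Planes over the Binary Field.** Matrix norms and inner products are those of Frobenius. A *plane* is a two-dimensional subspace of $\mathbb F_2^m$, where $m\ge3$. A *frame* of a plane $U$ is an $m\times2$ matrix $u$ whose columns are a basis of $U$, and we write $U=\langle u\rangle$. There are $n_m$ planes, where

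$$
n_m=\frac{(2^m-1)(2^m-2)}6<\frac83\,w_m,\qquad w_m=4^{m-2}. \tag{2.1}
$$

Over $\mathbb F_2$, put

$$
\omega=\begin{bmatrix}0&1\\1&1\end{bmatrix},\quad \tau=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad K_+=\{0,I,\omega,\omega^2\},\quad K_-=\tau K_+ .
$$

Both $K_+$ and $K_-$ are additive groups, and their direct sum is $\mathbb F_2^{2\times2}$. Their six nonzero elements are exactly the invertible matrices, which form a group $\Gamma\cong S_3$. The real-valued function

$$
\chi=\mathbf 1_{K_+}-\mathbf 1_{K_-} \tag{2.2}
$$

is the sign character on $\Gamma$ and is zero on singular matrices. In particular, it is multiplicative.

Choose one frame for each plane. With rows and columns indexed by the chosen frames, define

$$
W_m=\big[\chi(y^Tu)\big]_{u,y},\qquad R_m=W_m/\sqrt{w_m}. \tag{2.3}
$$

The first values of $(n_m,w_m)$ are $(7,4)$, $(35,16)$, and $(155,64)$.

**Lemma 1.**

*a. $R_m$ is orthogonal. That is, $W_m$ is a weighing matrix of weight $w_m$.*

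*b. If $x$ is a real function on the 35 triples of a seven-element set, then, summing over ordered pairs,*

$$
\sum_{T\cap T'=\emptyset}x(T)x(T')\le2\|x\|^2+\frac2{35}\Big(\sum_Tx(T)\Big)^2. \tag{2.4}
$$

*c. The 35 planes of $\mathbb F_2^4$ can be labeled by the 35 partitions of eight letters into two halves, so that two planes are complementary exactly when a half of one meets a half of the other in an odd number of letters.*

**Proof.** a. For every $B\in\mathbb F_2^{2\times2}$,

$$
\sum_{g\in\Gamma}\chi(g)(-1)^{\operatorname{tr}(Bg)}=-4\chi(B). \tag{2.5}
$$

For $B=I$, this is a sum of six explicit terms, and the invertible case follows by a change of variable. A singular $B$ satisfies $Bg_0=B$ for some involution $g_0$, so its sum equals its own negative. For chosen frames $u,u'$, equation 2.5 gives

$$
\sum_{y\in\mathbb F_2^{m\times2}}\chi(y^Tu)\chi(y^Tu')=\frac{4^m}{16}\sum_{g,g':\,ug=u'g'}\chi(g)\chi(g')=6w_m\delta_{uu'} .
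$$

Matrices $y$ of rank below two contribute zero, and the six frames of each plane contribute equally. Hence $W_mW_m^T=w_mI$.

b. The disjointness graph on these triples is the Kneser graph $K(7,3)$. Its eigenvalues are $4,-3,2,-1$, and the eigenspace of 4 consists of the constants (Godsil & Royle, 2001, chapter 9).

c. The Klein correspondence sends the plane with basis $a,b$ to $a\wedge b$. It identifies the planes with the 35 nonzero singular vectors of a nondegenerate quadratic form on $\mathbb F_2^6$, and complementary planes with nonorthogonal vectors.

The even subsets $S$ of eight letters, modulo complementation, form another nondegenerate six-dimensional quadratic space. Its form is $|S|/2\bmod2$, with polar form $|S\cap S'|\bmod2$. Its 35 nonzero singular vectors are the partitions into halves. Nondegenerate binary quadratic forms of a given even dimension are classified by their number of zeros, so the two spaces are isometric. ∎

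No novelty is claimed for lemma 1. Equation 2.5 is a Gauss sum of the kind studied by Kondo (1963), and $W_m$ is a standard intertwining operator between induced representations (Howlett & Lehrer, 1980). Goldberger (2019) constructs related weighing matrices on Grassmannians. Statement c goes back to Conwell (1910).

**2.2 Rigidity Theorem.** We show that every infinitesimal rotation of $R_m$ places at least one eighth of its squared norm on the zeros of $R_m$. The proof has two steps. First, the relevant quadratic form is split according to the subspace spanned by two planes. This subspace has dimension at most four, whatever $m$ is. Second, the pieces are bounded by lemma 1b.

Let $X$ be a real matrix that vanishes wherever $R_m$ does, and put $\Omega=XR_m^T$. Extend $\Omega$ to all pairs of frames by

$$
\Omega(ug,u'g')=\chi(g)\chi(g')\Omega(u,u'),\qquad g,g'\in\Gamma .
$$

Row $u$ of $X$ involves only those $y$ for which $y^Tu$ is invertible. After changing the frames $y$, we therefore have

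$$
\Omega(u,\cdot)\in\operatorname{span}\{\,u'\mapsto\chi(y^Tu')\;:\;y^Tu=I\,\}. \tag{2.6}
$$

For a subspace $F$, let $\Omega_F$ be the matrix indexed by the planes in $F$ that agrees with $\Omega$ when $U+U'=F$ and is zero elsewhere. Then

$$
\|\Omega\|^2=\sum_F\|\Omega_F\|^2,\qquad \operatorname{tr}\Omega^2=\sum_F\operatorname{tr}\Omega_F^2, \tag{2.7}
$$

where $F$ runs over subspaces of dimension 2, 3, and 4.

**Lemma 2 (dimension three).** *If $\dim F=3$, then $\operatorname{tr}\Omega_F^2\ge-\frac34\|\Omega_F\|^2$.*

**Proof.** For each nonzero $h\in F$, fix a linear map $\pi_h:F\to\mathbb F_2^2$ with kernel $\{0,h\}$, and set $W_{Uh}=\chi(\pi_hu)$. This matrix is $W_3$ up to signs and ordering of rows and columns. Thus $WW^T=4I$, and $W_{Uh}\neq0$ exactly when $h\notin U$.

If $U\subset F$ and $y^Tu=I$, the restriction of $y^T$ to $F$ equals $g\pi_h$ for some $g\in\Gamma$ and $h\notin U$. By equation 2.6, the principal submatrix of $\Omega$ on the seven planes of $F$ has the form $YW^T$, with $Y$ vanishing wherever $W$ does. Every diagonal matrix $D=(DW/4)W^T$ has this form too. Removing the diagonal, we may write

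$$
\Omega_F=YW^T,\qquad Y_{Uh}=W_{Uh}\,x(U,h),
$$

where $x$ is a function on the 28 pairs with $h\notin U$. Then $\|\Omega_F\|^2=4\|x\|^2$ and $\sum x=\operatorname{tr}\Omega_F=0$.

In $\operatorname{tr}\Omega_F^2$, the ordered product $x(U,h)x(U',h')$ has coefficient $W_{Uh}W_{U'h}W_{U'h'}W_{Uh'}$. This is 1 if $U=U'$ or $h=h'$. Otherwise it is nonzero only when $h,h'$ are the two points of $F$ outside $U\cup U'$. In that case it is $-1$, because rows $U$ and $U'$ are orthogonal. Call two such pairs adjacent. We obtain

$$
\operatorname{tr}\Omega_F^2=\sum_U\Big(\sum_hx(U,h)\Big)^2+\sum_h\Big(\sum_Ux(U,h)\Big)^2-\|x\|^2-\sum_{\rm adjacent}x(U,h)x(U',h'). \tag{2.8}
$$

Assign to $(U,h)$ the triple $T=F\setminus(U\cup\{h\})$ of nonzero points. The assignment is injective, since the elements of $T$ sum to $h$. Two triples $T,T'$ are disjoint exactly when every point outside $U\cup U'$ is $h$ or $h'$, which is adjacency.

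Extend $x$ by zero to all 35 triples. By lemma 1b, the last sum in equation 2.8 is at most $2\|x\|^2$. Hence $\operatorname{tr}\Omega_F^2\ge-3\|x\|^2$. ∎

**Lemma 3 (dimension four).** *If $\dim F=4$, then $\operatorname{tr}\Omega_F^2\ge-\frac34\|\Omega_F\|^2$.*

**Proof.** A *spread* is a set of five pairwise complementary planes of $F$. We first express $\Omega_F$ through a function on pairs consisting of a plane and a spread containing it.

Let $u,u'$ be frames of complementary planes $U,U'$. The 16 complements of $U$ are $\langle u'+uB\rangle$ with $B\in\mathbb F_2^{2\times2}$. Arrange them in a $4\times4$ grid whose rows are the cosets of $K_+$ and whose columns are the cosets of $K_-$. Two of them are complementary exactly when $B-B'$ is invertible, that is, when they are distinct and share a row or a column.

Thus $U$ lies in exactly eight spreads, obtained by adjoining $U$ to a row or a column. There are $35\cdot8/5=56$ spreads in all. The two that contain both $U$ and $U'$ are

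$$
\mathcal S_\pm(u,u')=\{U\}\cup\{\langle u'+uB\rangle:B\in K_\pm\}.
$$

Multiplying either frame by $g\in\Gamma$ keeps these two labels if $\chi(g)=1$ and exchanges them if $\chi(g)=-1$. Also $\mathcal S_\pm(u,u')=\mathcal S_\pm(u',u)$, because $\langle u'+uB\rangle=\langle u+u'B^{-1}\rangle$ for $B\in\Gamma$.

For each $U$, fix one pair $u,u'$. By equation 2.6, the function $B\mapsto\Omega(u,u'+uB)$ is a linear combination of translates of $\chi$. By equation 2.2, each translate is the indicator of a row minus the indicator of a column. The function therefore equals $\alpha(\text{row})-\beta(\text{column})$, with $\sum\alpha=\sum\beta$. Subtracting a common constant makes both sums zero.

Let $f(U,\mathcal S)$ be the value of $\alpha$ or $\beta$ on the row or column that defines $\mathcal S$. Then

$$
\Omega(u,u')=f(U,\mathcal S_+(u,u'))-f(U,\mathcal S_-(u,u')). \tag{2.9}
$$

This holds by construction for the frames used in the grid. It extends to all frames of complementary planes, since a change of frame multiplies both sides by the same sign. Summing squares over each grid gives

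$$
\|\Omega_F\|^2=4\|f\|^2. \tag{2.10}
$$

Now use the labels of lemma 1c. For a triple $T$ of letters, the five partitions with a half $T\cup\{a\}$, $a\notin T$, form a spread. Distinct triples give distinct spreads, because $T$ is the only triple split by none of the five partitions. This accounts for all $\binom83=56$ spreads. Write $f(T,a)$ for the value of $f$ at the spread $T$ and the plane with half $T\cup\{a\}$.

For a four-element set $S$, any two of the spreads $S\setminus\{a\}$, $a\in S$, share only the plane with half $S$. These spreads are therefore the four rows or the four columns of its grid, and

$$
\sum_{a\in S}f(S\setminus\{a\},a)=0. \tag{2.11}
$$

Two complementary planes have halves $T\cup\{a\}$ and $T\cup\{b\}$. Their common spreads are $T$ and the triple $T'$ of remaining letters. By equation 2.9 and the symmetry of $\mathcal S_\pm$,

$$
\Omega_{UU'}\Omega_{U'U}=\big[f(T,a)-f(T',b)\big]\big[f(T,b)-f(T',a)\big].
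$$

Each ordered pair of planes arises from exactly two tuples, $(T,T',a,b)$ and $(T',T,b,a)$. Put $\eta_T=\sum_af(T,a)$ and $\xi_a=\sum_Tf(T,a)$. Summing over the pairs, and applying lemma 1b for each letter $a$, gives

$$
\begin{aligned}
\operatorname{tr}\Omega_F^2&=\|\eta\|^2-\|f\|^2-\sum_a\ \sum_{\substack{T\cap T'=\emptyset\\ a\notin T\cup T'}}f(T,a)f(T',a)\\
&\ge\|\eta\|^2-3\|f\|^2-\tfrac2{35}\|\xi\|^2 .
\end{aligned}\tag{2.12}
$$

Summing equation 2.11 over all $S$ gives $\sum_a\xi_a=0$. Summing it over those $S$ that contain a fixed letter $a$ gives $\xi_a=-\sum_{T\ni a}\eta_T$. A letter lies in 21 triples and a pair of letters in 6, so $\sum_T(\sum_{a\in T}\xi_a)^2=15\|\xi\|^2$. Consequently,

$$
\|\xi\|^2=-\sum_T\eta_T\sum_{a\in T}\xi_a\le\sqrt{15}\,\|\eta\|\,\|\xi\| .
$$

Thus $\frac2{35}\|\xi\|^2\le\frac{30}{35}\|\eta\|^2$. Equations 2.10 and 2.12 complete the proof. ∎

**Theorem 1.** *Let $m\ge3$, let $A$ be skew-symmetric, and write $AR_m=Z_1+Z_0$, where $Z_1$ is the part on the nonzero entries of $R_m$ and $Z_0$ is the part on its zeros. Then*

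$$
\|Z_1\|^2\le7\|Z_0\|^2 .
$$

**Proof.** Take $X=Z_1$ above. For $\dim F=2$, we have $\operatorname{tr}\Omega_F^2\ge0$. Equation 2.7 and lemmas 2 and 3 therefore give $\operatorname{tr}\Omega^2\ge-\frac34\|\Omega\|^2$. The skew part $\Omega_-=(\Omega-\Omega^T)/2$ satisfies

$$
\|\Omega_-\|^2=\tfrac12\big(\|\Omega\|^2-\operatorname{tr}\Omega^2\big)\le\tfrac78\|Z_1\|^2 .
$$

Hence $\|Z_1\|^2=\langle AR_m,Z_1\rangle=\langle A,\Omega_-\rangle\le\sqrt{7/8}\,\|A\|\,\|Z_1\|$. The claim follows from $\|A\|^2=\|Z_1\|^2+\|Z_0\|^2$. ∎

## 3 Fractional Traps, Penalty Threshold, and Gradient Flow

**3.1 Fractional Traps.** Let $E$ be twice continuously differentiable near $V=R\circ R$, with gradient $G$ and Hessian quadratic form $H[\cdot]$ at $V$. For a skew-symmetric $A$ and $Z=AR$,

$$
\begin{aligned}
J(e^{tA}R)&=J(R)+2t\langle G,R\circ Z\rangle+t^2Q(A)+o(t^2),\\
Q(A)&=\langle G,\;Z\circ Z+R\circ(A^2R)\rangle+2H[R\circ Z].
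\end{aligned}\tag{3.1}
$$

We call $R$ a *trap* if it is not a signed permutation, it is stationary, and $Q(A)>0$ for all $A\ne0$. A trap is a nondegenerate local minimum. It therefore attracts an open set of initial points and persists under small $C^2$ changes of the cost.

Suppose that, for each $i$, the gradient has a common value $\gamma_i$ on the nonzero positions of row $i$ of $R$. We have $\sum_jr_{ij}z_{ij}=a_{ii}=0$ and $\sum_jr_{ij}(A^2R)_{ij}=-\sum_jz_{ij}^2$. Hence $R$ is stationary, and

$$
Q(A)=\sum_{i,j}(G_{ij}-\gamma_i)z_{ij}^2+2H[R\circ Z]. \tag{3.2}
$$

**Lemma 4.** *Let $R$ be a direct sum of one or more copies of $R_m$ and a possibly empty identity matrix. Suppose that $G_{ij}=\gamma_i$ when $r_{ij}\neq0$ and $G_{ij}\ge\gamma_i+\delta$ when $r_{ij}=0$. Suppose also that $H[Y]\ge-L\|Y\|^2$, with $L\ge0$, for every $Y$ supported on the positions where $v_{ij}=1/w_m$. If $\delta>14L/w_m$, then $R$ is a trap.*

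**Proof.** Split $Z=Z_1+Z_0$ according to the nonzero and zero positions of $R$. On a block $R_m$, the matrix $Z$ is a skew-symmetric matrix times $R_m$. On the diagonal of the identity block it vanishes. Theorem 1 gives $\|Z_1\|^2\le7\|Z_0\|^2$, so $Z_0\ne0$ whenever $A\neq0$. Since $\|R\circ Z\|^2=\|Z_1\|^2/w_m$, equation 3.2 yields

$$
Q(A)\ge(\delta-14L/w_m)\|Z_0\|^2>0 .\qquad∎
$$

**Theorem 2.** *Let $n\ge7$, and let $m$ be the largest integer with $n_m\le n$. Let $R$ be the $n\times n$ direct sum of $\lfloor n/n_m\rfloor$ copies of $R_m$ and an identity matrix. Put $c_{ij}=1$ if $r_{ij}=0$ and $c_{ij}=0$ otherwise. Then $R$ is a trap for $E_{C,\lambda}$ whenever $0\le\lambda<w_m/26$. In particular:*

*a. $R$ is a trap for all $0\le\lambda\le n/278$, and more than half of the rows of $R\circ R$ have all their entries below $11/n$.*

*b. If $n=n_m$, then $R$ is a trap for all $0\le\lambda\le n/70$, and every entry of $R\circ R$ is below $8/(3n)$.*

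**Proof.** Here $G=C-2\lambda V$. Lemma 4 applies with $\delta=1+2\lambda/w_m$ and $L=2\lambda$, and its condition becomes $26\lambda<w_m$.

By equation 2.1, $n<n_{m+1}<32w_m/3$. The copies of $R_m$ cover more than half of the rows, which gives statement a. Statement b follows from $n_m<8w_m/3$. ∎

Thus a negative definite Hessian does not guarantee feasibility. The traps of statement b are even less concentrated than a random starting point. They have $\sum v_{ij}^2=n_m/w_m$, which is below the mean $3n/(n+2)$ for a uniformly distributed orthogonal matrix. A permutation has $\sum v_{ij}^2=n$.

**3.2 Feasibility versus Optimality.** We next show that the order of $\lambda$ in theorem 2 cannot be improved. The test direction and the estimate of $N$ below are those of Jin (2026). We add the contribution of the cost.

**Theorem 3.** *Let $E(V)=E_o(V)-\lambda\|V\|^2$ with $\lambda>0$. Suppose that $E_o$ is concave and twice continuously differentiable near the doubly stochastic matrices, and that its partial derivatives on them lie in $[0,1]$. At every local minimum of equation 1.2, each $v_{ij}$ either equals 1 or is less than $1/\lambda$. If $\lambda\ge n$, every local minimum is a signed permutation.*

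**Proof.** Suppose that $V$ has an entry in $(0,1)$, and let $p=v_{ij}$ be the largest such entry. Every entry in row $i$ and column $j$ is then at most $p$. Let $c$ be column $j$ of $R$, let $r^T$ be row $i$, and put $a=c\circ c$ and $b=r\circ r$. For $A=e_ic^T-ce_i^T$,

$$
Z=e_ie_j^T-cr^T,\qquad A^2R=-r_{ij}Z+2r_{ij}e_ie_j^T-e_ir^T-ce_j^T .
$$

It follows that $Z\circ Z=ab^T+(1-2p)e_ie_j^T$ and

$$
Z\circ Z+R\circ(A^2R)=D-r_{ij}\,R\circ Z,\qquad D=(e_i-a)(e_j-b)^T .
$$

Stationarity gives $\langle G,R\circ Z\rangle=0$. The positive entries of $D$ sum to $2(1-p)^2$, which bounds $\langle\nabla E_o,D\rangle$. With $s=\|a\|^2+\|b\|^2$, concavity and equation 3.1 give

$$
\begin{aligned}
Q(A)&\le2(1-p)^2-2\lambda N,\\
N&=\langle V,D\rangle+2\|R\circ Z\|^2=3p-4p^2-s+3a^TVb .
\end{aligned}
$$

Keeping only row $i$ and column $j$ of $V$ shows that $a^TVb\ge ps-p^3$. Thus

$$
N\ge3p-4p^2-3p^3+(3p-1)s .
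$$

The right side is affine in $s\in[2p^2,2p]$. Its values at the endpoints are $3p(1-p)^2$ and $p(1-p)(1+3p)$, and both exceed $p(1-p)^2$. At a local minimum, therefore,

$$
0\le Q(A)<2(1-p)^2(1-\lambda p),
$$

so $p<1/\lambda$. Row $i$ sums to one, so $p\ge1/n$. The two bounds are incompatible if $\lambda\ge n$. ∎

Theorems 2 and 3 prove equation 1.4. The next corollary shows what a safe weight costs.

**Corollary 1.** *If $n\ge35$ and $\lambda$ is safe, then for every $C\in[0,1]^{n\times n}$, every signed permutation is a strict local minimum of equation 1.2 with cost $E_{C,\lambda}$.*

**Proof.** Theorem 2 gives $\lambda\ge16/26>1/2$. After relabeling and sign changes, take $R=I$. By equation 3.2,

$$
Q(A)=\sum_{i<j}(c_{ij}+c_{ji}-c_{ii}-c_{jj}+4\lambda)a_{ij}^2\ge(4\lambda-2)\sum_{i<j}a_{ij}^2 .\qquad∎
$$

So a fixed weight that excludes infeasible local minima also makes the worst assignment locally optimal.

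**3.3 Other Penalties and Rounding.** The same matrices obstruct other choices of concave function.

**Corollary 2.**

*a. Let $n\ge7$. Every twice continuously differentiable cost acquires a trap after a suitable linear function is added. Hence no nonvacuous condition on the Hessian alone guarantees feasibility.*

*b. Let $n=n_m$, $p=1/w_m$, and $\lambda>0$, and take $C$ from theorem 2. Let $\phi$ be continuous and concave on $[0,1]$ and twice continuously differentiable on $(0,1)$. Then $R_m$ is a strict local minimum for the cost $\langle C,V\rangle+\lambda\sum\phi(v_{ij})$ whenever*

$$
1+\lambda\big[\phi'(0+)-\phi'(p)\big]>14\lambda p\,|\phi''(p)| . \tag{3.3}
$$

**Proof.** a. Take $R$ and $C$ from theorem 2. Choose the linear function so that the gradient at $R\circ R$ becomes $\delta C$. The Hessian is unchanged, and lemma 4 applies for large $\delta$.

b. Choose a finite $\sigma<\phi'(0+)$ for which equation 3.3 still holds with $\sigma$ in place of $\phi'(0+)$. For small $v\ge0$, we have $\phi(v)\ge\phi(0)+\sigma v$. Replace $\phi$ by this affine function at the zero positions of $R_m$. Near $R_m$, the new objective lies below the original one, with equality at $R_m$. Lemma 4 applies to it with $\delta=1+\lambda[\sigma-\phi'(p)]$ and $L=\lambda|\phi''(p)|$. ∎

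In the dimensions $n_m$, a fixed concave penalty with bounded second derivative therefore needs a weight of order at least $n$. The penalty $-v^\theta$ with $\theta>1$ needs a weight of order at least $n^{\theta-1}$. If $\phi'(0+)=\infty$, as for $-v\ln v$ and $\sqrt v$, no weight is sufficient.

The trap in theorem 2 has optimal linear cost, so one might hope to recover a good permutation from the support of any trap. This also fails.

**Corollary 3.** *For $n=3n_m$, there is a matrix $C\in\{0,\frac13,1\}^{n\times n}$ with optimal assignment cost zero such that $R=R_m\oplus R_m\oplus R_m$ is a trap for $E_{C,\lambda}$ whenever $0\le\lambda\le n/312$. Every permutation within the support of $R$ has cost $n/3$.*

**Proof.** Let $C$ equal $1/3$ on the support of $R$, zero on the blocks $(1,2),(2,3),(3,1)$, and one elsewhere. The assertions about assignment costs are immediate.

Equation 3.2 splits into blocks. As in lemma 4, the diagonal blocks contribute a positive definite form when $2/3>26\lambda/w_m$. This holds because $w_m>n/8$. Opposite off-diagonal blocks satisfy $\|Z_{kl}\|=\|Z_{lk}\|=\|A_{kl}\|$, so together they contribute at least $(2/3-1/3)\|A_{kl}\|^2$. ∎

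**3.4 Gradient Flow from a Random Start.** Finally, we show that infeasible limits can be typical. The flow is the gradient flow of $J$ on the orthogonal group $O(n)$ in the Frobenius metric. Up to a change of time scale, it is the continuous form of the update in Xu (2007, equation 3.18b).

We use two standard facts about the gradient flow of an analytic function on $O(n)$. Every trajectory converges to a stationary point (Łojasiewicz, 1984). The initial points whose limit has a negative Hessian eigenvalue form a null set. The second fact follows by applying to the time-one map the theorem that a diffeomorphism almost never converges to a fixed point with an eigenvalue of modulus greater than one (Lee et al., 2019).

**Theorem 4.** *There is an absolute constant $\kappa>0$ with the following property. For every $n=7k$, there are $C\in[0,1]^{n\times n}$ and a small $\lambda>0$, both depending on $n$, such that the flow for $E_{C,\lambda}$ from a Haar-distributed initial point converges, with probability at least $1-2e^{-\kappa n}$, to a matrix with at least $\kappa n$ rows in which every $v_{ij}<1/2$.*

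**Proof.** Divide the indices into $k$ consecutive groups of seven. Let $d_i\in\{1,\dots,k\}$ be the group of $i$, and let $D=\operatorname{diag}(d_i)$. Put

$$
J_0(R)=\sum_{i,j}(d_i-d_j)^2r_{ij}^2=2\operatorname{tr}D^2-2\operatorname{tr}(DRDR^T).
$$

Let $J_1$ be the objective from equation 1.3 with weight $1/10$ and with $C$ the indicator of the zeros of $R_3\oplus\dots\oplus R_3$. We use $J=J_0+\varepsilon J_1$, which has the required form after multiplication by a positive constant.

The zero set of $J_0$ is the group $\mathcal M=O(7)^k$ of block diagonal matrices $B=B_1\oplus\dots\oplus B_k$. On it, $J_1(B)=\sum_l\psi(B_l)$ for a function $\psi$ independent of $k$. By theorem 2, $R_3$ is a strict local minimum of $\psi$.

Choose a small closed ball $\mathcal B\subset O(7)$ around $R_3$ and a number $\zeta>0$ so that all squared entries are below $1/2$ on $\mathcal B$, and $\psi\ge\psi(R_3)+2\zeta$ on its boundary. Let $\mathcal B'$ be the set of interior points with $\psi<\psi(R_3)+\zeta$. Its Haar measure $\mu>0$ is an absolute constant.

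First take $\varepsilon=0$, which is the setting of Brockett (1991). At a stationary point, $RDR^T$ commutes with $D$. If $R\notin\mathcal M$, these two matrices are different and have the same spectrum. A common orthonormal eigenbasis then contains two vectors whose eigenvalues are oppositely ordered. Rotating these vectors decreases $J_0$ to second order. Thus almost every trajectory converges to a point of $\mathcal M$.

The flow commutes with left multiplication by $\mathcal M$, so its limit is Haar distributed on $\mathcal M$. By the Chernoff bound, with probability at least $1-e^{-\mu k/8}$, at least $\mu k/2$ blocks of the limit lie in $\mathcal B'$. Fix an initial point with this property, and call those blocks marked.

Now let $\varepsilon>0$. The set $\mathcal M$ is the common fixed set of the maps $R\mapsto SRS$, where $S$ is diagonal with a constant sign on each group. These isometries preserve $J$, so $\mathcal M$ is invariant under the flow.

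Near $\mathcal M$, use coordinates $R=e^YB$, where $B\in\mathcal M$ and $Y$ is skew-symmetric with zero diagonal blocks. We have $J_0=\sum(d_i-d_j)^2y_{ij}^2+O(\|Y\|^3)$, and the $Y$ directions are normal to $\mathcal M$ at $Y=0$. Invariance and smoothness therefore give

$$
\dot y_{ij}=-2(d_i-d_j)^2y_{ij}+O(\|Y\|^2+\varepsilon\|Y\|),\qquad \dot B_l=-\varepsilon\operatorname{grad}\psi(B_l)+O(\|Y\|).
$$

The constants may depend on $n$, but not on $\varepsilon\le1$.

For small $\rho$ and $\varepsilon$, the bound $\|Y(t_0)\|<\rho$ thus implies $\|Y(t)\|\le\rho e^{-(t-t_0)}$ for all $t\ge t_0$. Moreover, $\frac d{dt}\psi(B_l)\le K\|Y\|$ for a constant $K$ independent of $\varepsilon$. Take $\rho<\zeta/K$. A block that lies in $\mathcal B'$ at time $t_0$ can then never reach the boundary of $\mathcal B$.

Choose $t_0$ so that the unperturbed trajectory has $\|Y(t_0)\|<\rho$ and all marked blocks in $\mathcal B'$. By continuous dependence, the same holds for all sufficiently small $\varepsilon$. The perturbed limit then lies in $\mathcal M$ with its marked blocks in $\mathcal B$. It has at least $\mu n/2$ rows in which every $v_{ij}<1/2$.

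By Fatou's lemma, the probability of this outcome has lower limit at least $1-e^{-\mu n/56}$ as $\varepsilon\to0$. A sufficiently small $\varepsilon$ proves the theorem with $\kappa=\mu/56$. ∎

## 4 Conclusion

Strict concavity, which forces integrality on the assignment polytope, does not force it under the substitution $v_{ij}=r_{ij}^2$ when $n\ge7$. For linear costs in $[0,1]$, a quadratic penalty of order $n$ is necessary and sufficient to exclude all fractional local minima. For $n\ge35$, such a penalty makes every permutation a local minimum. The lower bound rests on the dimension-free rigidity of the weighing matrices $W_m$.

Several questions remain. The constant in the threshold is located only between $1/278$ and $1$, and we have not determined whether traps for concave costs exist below dimension 7. Theorem 4 uses a small weight, so it does not estimate the probability of being trapped when $\lambda$ is of order $n$. Our results also concern a fixed cost on the real orthogonal group, and leave open unitary formulations and methods that increase the weight during the search.
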